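# When Does the Koopman Mode Decomposition of the Singularly-Perturbed van der Pol Oscillator Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a stable limit cycle of an analytic planar system, an analytic observable expands in products of the two Koopman principal eigenfunctions. Along a given trajectory, this Koopman mode decomposition converges only after a certain waiting time. We determine that time for the van der Pol oscillator as the time-scale ratio $\varepsilon$ tends to zero. The results hold locally uniformly outside two lines and an arc of the critical manifold. First, we show that $\varepsilon\ln|\phi^\varepsilon_\nu|$ has an explicit limit, where $\phi^\varepsilon_\nu$ is the normalized fast eigenfunction. Second, we show that the waiting time, in the slow time scale, has an explicit positive limit, although the Floquet exponent tends to $-\infty$. This limit is the same for every nonconstant analytic observable that does not depend on $\varepsilon$. For polynomial and other entire observables we also find the correction of order $\varepsilon^{2/3}$. In particular, at time zero, the part of any bounded region where the decomposition converges has area tending to zero.

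## 1. Introduction

The Koopman mode decomposition (KMD) writes the output of a nonlinear system as a sum of exponentials in time [1]. For a planar stable limit cycle with angular frequency $\omega$ and Floquet exponent $\nu<0$, it reads

$$
f(\boldsymbol S_\tau p)=\sum_{k\ge0}\sum_{n\in\mathbb Z}c_{kn}\,\phi_\nu(p)^k\,\phi_{{\rm i}\omega}(p)^n\,{\rm e}^{(k\nu+{\rm i}n\omega)\tau}. \tag{1}
$$

Here $\boldsymbol S_\tau$ is the flow, $f$ is an observable, and $\phi_\nu,\phi_{{\rm i}\omega}$ are the principal eigenfunctions [2, 3]. The eigenfunctions exist on the whole basin of attraction, but the series need not converge there.

We study (1) for the singularly-perturbed (SP) van der Pol system

$$
\varepsilon\dot x=F(x,y):=y-P(x),\qquad \dot y=-x,\qquad P(x):=\frac{x^3}{3}-x, \tag{2}
$$

where the dot is the derivative in the slow time $\tau$. The Floquet exponent is of order $-1/\varepsilon$. One might therefore expect every term with $k\ge1$ to die out at once, and (1) to be valid after a vanishingly short time. We ask how long one actually has to wait.

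The question arises from the work of Katayama and Susuki [4]. They constructed a formal singular limit of the Koopman operator of (2) and proved that its eigenvalues are the integer multiples of ${\rm i}\omega^0$, so that only the row $k=0$ of (1) survives. They also observed numerically that $\phi_\nu$ grows rapidly in the $y$ direction, and left its geometric meaning open. The authors of Ref. [5] argued formally that the gradient of $\phi_\nu$ *on the cycle* concentrates at isolated phases in the relaxation limit.

On the side of convergence, the author of Ref. [2] established (1) in Hilbert spaces of observables that are entire functions of $\phi_\nu$. The parameterization method [6] gives convergence near the cycle for fixed $\varepsilon$. The authors of Refs. [7, 8] expanded the explicit solution of the Stuart–Landau equation, and Ref. [8] identified the crossover point at which that expansion fails. In that example the crossover point is reached in a time $\mathcal O(1/|\nu|)$. We know of no earlier asymptotic determination of the domain of convergence for a relaxation oscillation.

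This paper makes two contributions. Both hold on compact subsets of an open set $\Omega$ of full measure, and both involve one explicit function $\tau_0>0$, defined in (5).

First, we find the singular limit of the normalized fast eigenfunction: $|\nu|^{-1}\ln|\phi_\nu|\to\tau_0$ (Theorem 1). This describes $\phi_\nu$ away from the cycle and gives the geometric interpretation sought in Ref. [4].

Second, we prove that for every nonconstant analytic observable independent of $\varepsilon$, the series (1) diverges up to a time $\tau_0(p)+\mathcal O(\varepsilon^{2/3})$ and converges afterwards (Theorem 2). For entire observables we obtain the coefficient of $\varepsilon^{2/3}$. The delay occurs even for trajectories that come within any fixed power of $\varepsilon$ of the cycle in time $\mathcal O(\varepsilon|\ln\varepsilon|)$. For the state variables, the row $k=1$ already contains exponentially large terms during the delay (Theorem 3).

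Section 2 collects the required properties of the limit cycle. Section 3 treats the fast eigenfunction, Section 4 treats the waiting time, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Geometry of the Relaxation Oscillation

Throughout, $\varepsilon>0$ is small and $\ell:=\varepsilon\ln(1/\varepsilon)$. Constants $C$ are independent of $\varepsilon$, but may depend on a chosen compact set or observable. Powers of $\varepsilon$ will be negligible, so we write

$$
A\preceq B\ \text{ if } A\le\varepsilon^{-C}B\text{ for some }C,\qquad A\approx B\ \text{ if } A\preceq B\preceq A .
$$

The critical manifold is $W=\{F=0\}$. Its attracting branch $W_+=W\cap\{x>1\}$ is a graph $x=\gamma(y)$ over $y>-2/3$. We put $\gamma(y)=1$ for $y\le-2/3$. In the fast time $t=\tau/\varepsilon$, setting $\varepsilon=0$ gives the fast subsystem $x'=F$, $y'=0$.

Let $\Omega_+$ consist of the half-plane $y>2/3$, together with the points of the strip $|y|<2/3$ that lie off $W$ and are attracted to $W_+$ by the fast subsystem. Put $\Omega=\Omega_+\cup(-\Omega_+)$. The complement of $\Omega$ consists of the lines $|y|=2/3$ and the arc of $W$ between them.

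We use the following classical facts [9, 10, 11]. System (2) has a unique limit cycle $\Gamma$, which is hyperbolic and attracts $\mathbb R^2\setminus\{0\}$. As $\varepsilon\to0$, it converges in Hausdorff distance to the singular cycle $\Gamma^0$. The latter consists of the segment from $(-1,2/3)$ to $(2,2/3)$, the arc of $W$ from there to $(1,-2/3)$, and their negatives. The period is

$$
T=T^0+3\alpha\varepsilon^{2/3}+\mathcal O(\ell),\qquad T^0=3-2\ln2, \tag{3}
$$

where $-\alpha=-2.338\ldots$ is the first zero of the Airy function ${\rm Ai}$.

For $y\ge-2/3$ and $\xi=\gamma(y)$, define

$$
\begin{aligned}
a(y)&=\int_y^{2/3}\frac{{\rm d}\eta}{\gamma(\eta)}=\ln\frac\xi2+2-\frac{\xi^2}2,\\
b(y)&=\int_y^{2/3}\frac{\gamma(\eta)^2-1}{\gamma(\eta)}\,{\rm d}\eta=\ln\frac2\xi+\xi^2-\frac{\xi^4}4 .
\end{aligned} \tag{4}
$$

These are the slow time and the accumulated contraction along $W_+$, measured from the drop point $(2,2/3)$. Up to sign, $b$ is the slow divergence integral [12]. The mean contraction rate on $\Gamma^0$ is

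$$
\mu=\frac{b(-2/3)}{a(-2/3)}=\frac{3/2+2\ln2}{3-2\ln2}=1.7886\ldots .
$$

On $\Omega_+$ we set

$$
\tau_0=\begin{cases}\dfrac{b(y)}\mu-a(y),&|y|<2/3,\\[2mm]-a(y),&y>2/3,\end{cases}
\qquad
\tau_1=\begin{cases}\dfrac{3-\mu}{2\mu}+\dfrac{3(\mu-1)}{\mu^2T^0}\,b(y),&|y|<2/3,\\[2mm]-\dfrac12,&y>2/3,\end{cases} \tag{5}
$$

and we extend both functions to $\Omega$ by $\tau_j(-p)=\tau_j(p)$.

**The function $\tau_0$ is positive on $\Omega$.** This is clear for $y>2/3$. In the strip,

$$
\mu\tau_0=\int_\xi^2(x^2-1-\mu)\,\frac{x^2-1}{x}\,{\rm d}x .
$$

The integral vanishes at $\xi=1$ and $\xi=2$. Its integrand changes sign once, from negative to positive, so the integral is positive for $1<\xi<2$.

Next we parameterize the cycle by slow time as $\Gamma(s)=(x(s),y(s))$, with $\Gamma(0)=(0,y_\varepsilon)$ and $y_\varepsilon>0$. By symmetry, $\Gamma(s+T/2)=-\Gamma(s)$. On $(0,T/2)$ we have $x>0$, and $y$ decreases from $y_\varepsilon$ to $-y_\varepsilon$. Put

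$$
\delta=y_\varepsilon-\frac23,\qquad I(s)=\int_0^s(x(r)^2-1)\,{\rm d}r,\qquad \mu_\varepsilon=\frac{I(T)}T,\qquad v(s)=I(s)-\mu_\varepsilon s .
$$

By Liouville's formula, $\nu=-\mu_\varepsilon/\varepsilon$. The function $v$ has period $T/2$ and is Lipschitz uniformly in $\varepsilon$. The following lemma is proved in Appendix A.

**Lemma 1.**

(i) *On $[0,T/2]$, $x(s)$ first increases and then decreases. It reaches $\sqrt3$ at a time $\mathcal O(\varepsilon)$.*

(ii) *We have*

$$
\delta=\alpha\varepsilon^{2/3}+\mathcal O(\ell),\qquad \frac1{\mu_\varepsilon}=\frac1\mu+\frac{3(\mu-1)}{\mu^2T^0}\,\delta+\mathcal O(\ell).
$$

*Uniformly for $s\in[0,T/2]$ with $y(s)>-2/3$,*

$$
s=a(y(s))+\tfrac12\delta+\mathcal O(\ell),\qquad I(s)=b(y(s))+\tfrac32\delta+\mathcal O(\ell).
$$

(iii) *For all $r\ge s$, we have $I(r)-I(s)\ge-C\ell$ and $v(s)\ge-C\varepsilon$.*

We denote by $s_1$ the first positive time at which $x(s_1)=1$, and put $y_1=y(s_1)$. By Lemma 1, $s_1=\mathcal O(\varepsilon)$ and $y_1=y_\varepsilon-\mathcal O(\varepsilon)>2/3$.

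## 3. Singular Limit of the Fast Koopman Eigenfunction

### 3.1 Principal eigenfunctions

As in Ref. [4], the observable space $\mathcal F$ consists of all complex-valued real-analytic functions on $\mathbb R^2\setminus\{0\}$. We mostly suppress the dependence on $\varepsilon$.

For each $\varepsilon$ there are analytic maps $\theta:\mathbb R^2\setminus\{0\}\to\mathbb R/T\mathbb Z$ and $\phi:\mathbb R^2\setminus\{0\}\to\mathbb R$ such that

$$
\theta\circ\boldsymbol S_\tau=\theta+\tau,\qquad \theta(\Gamma(s))=s,\qquad \phi\circ\boldsymbol S_\tau={\rm e}^{\nu\tau}\phi .
$$

The pair $(\theta,\phi)$ is an analytic coordinate system near $\Gamma$, and $\phi$ is unique up to a constant factor [6, 13]. The principal eigenfunctions are $\phi_\nu=\phi$ and $\phi_{{\rm i}\omega}={\rm e}^{{\rm i}\omega\theta}$, with $\omega=2\pi/T$.

The cycle is horizontal at $\Gamma(0)$, so we may normalize by

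$$
\nabla\phi(\Gamma(0))=(0,1). \tag{6}
$$

Uniqueness gives $|\phi(-p)|=|\phi(p)|$. We write $K(s,\sigma)$ for the inverse of $(\theta,\phi)$ near $\Gamma$.

### 3.2 Estimates along the limit cycle

The next lemma makes the local coordinates quantitative as $\varepsilon\to0$, including at the folds and jumps. Its proof is in Appendix B.

**Lemma 2.** *There are $m,m'>0$ such that, uniformly in $s$, the following hold.*

(i) *The map $K(s,\cdot)$ extends holomorphically to $|\sigma|<\varepsilon^m{\rm e}^{v(s)/\varepsilon}$, with values within $2\varepsilon$ of $\Gamma(s)$.*

(ii) *If $x(s)\ge1$ and $q=\Gamma(s)+(d,0)$ with $|d|\le\varepsilon^{m'}$, then*

$$
|\theta(q)-s|\le\varepsilon,\qquad|\phi(q)|\approx|d|\,{\rm e}^{v(s)/\varepsilon}.
$$

(iii) *For such $q$ and any $\tau\ge0$, the map $K(\theta(q)+\tau,\cdot)$ extends holomorphically, with values within $2\varepsilon$ of $\Gamma$, to a disc centered at $0$ that contains ${\rm e}^{\nu\tau}\phi(q)$. Its value at that point is $\boldsymbol S_\tau q$.*

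A horizontal displacement of order one shrinks to a power of $\varepsilon$ in time $\mathcal O(\ell)$. This gives the following consequence, proved in Appendix C.

**Lemma 3.** *Fix $c\in(0,1/3]$. Let $s\in[0,T/2]$ satisfy $x(s)\ge1$ and $y(s)\ge-2/3+c$. Let $q=(x_0,y(s))$, with $1\le x_0\le1/c$ and $|x_0-x(s)|\ge c$. Then, uniformly,*

$$
|\phi(q)|\approx{\rm e}^{v(s)/\varepsilon},\qquad\theta(q)=s+\mathcal O(\ell).
$$

*After a time $\mathcal O(\ell)$, the trajectory of $q$ is at a point of the kind considered in Lemma 2(ii).*

### 3.3 Extension to the state plane

**Theorem 1.** *Under the normalization (6), uniformly on compact subsets of $\Omega$,*

$$
\frac1{|\nu|}\ln|\phi(p)|=\tau_0(p)+\alpha\varepsilon^{2/3}\tau_1(p)+\mathcal O(\ell).
$$

*In particular, $\varepsilon\ln|\phi|\to\mu\tau_0$. Uniformly on compact subsets of $\Omega_+$,*

$$
\theta(x,y)=a(y)+\tfrac12\alpha\varepsilon^{2/3}+\mathcal O(\ell)\pmod T .
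$$

*Proof.* By symmetry, let $p=(x,y)$ range over a compact subset of $\Omega_+$.

Suppose first that $|y|<2/3$. In some fixed fast time $t_0$, the fast subsystem carries these points into a compact subset of $\{x>1\}\setminus W$. By continuous dependence, $q=\boldsymbol S_{\varepsilon t_0}p$ also lies in such a compact set, at height $y+\mathcal O(\varepsilon)$.

Choose $s\in[0,T/2]$ so that $\Gamma(s)$ has the same height as $q$. Since $\Gamma\to\Gamma^0$, we have $x(s)=\gamma(y)+o(1)$, so Lemma 3 applies. It yields

$$
\frac1{|\nu|}\ln|\phi(p)|=\frac{I(s)}{\mu_\varepsilon}-s+\mathcal O(\ell),\qquad\theta(p)=s+\mathcal O(\ell).
$$

Substituting Lemma 1(ii) proves both formulas.

Suppose next that $y>2/3$. After a time $\mathcal O(\varepsilon)$ the trajectory lies in $x>2$, and it stays there while its height exceeds $2/3$. On this part, $\Delta=x-\gamma(y)$ satisfies

$$
\dot\Delta=-\frac1\varepsilon\,\frac{P(x)-P(\gamma)}{x-\gamma}\,\Delta+\mathcal O(1).
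$$

The difference quotient is at least $3$, so $\int|\Delta|\,{\rm d}\tau=\mathcal O(\varepsilon)$. The trajectory therefore reaches height $y_1$ at the time

$$
\tau'=\int_{y_1}^y\frac{{\rm d}\eta}{\gamma(\eta)}+\mathcal O(\varepsilon)=-a(y)-\tfrac12\delta+\mathcal O(\ell).
$$

At that height it has $x\ge2$, whereas the cycle has $x(s_1)=1$. Lemma 3 with $s=s_1$ gives $|\phi(\boldsymbol S_{\tau'}p)|\approx1$ and $\theta(\boldsymbol S_{\tau'}p)=\mathcal O(\ell)$. Hence $|\phi(p)|\approx{\rm e}^{|\nu|\tau'}$ and $\theta(p)=-\tau'+\mathcal O(\ell)$. ∎

The formula for $\theta$ confirms on $\Omega$ the limit of the slow eigenfunction proposed in Ref. [4], up to a constant factor. See also Ref. [14] for the phase in the relaxation limit.

## 4. Waiting Time of the Koopman Mode Decomposition

### 4.1 Definition of the waiting time

The Koopman modes of $f\in\mathcal F$ are the coefficients in the Fourier–Taylor expansion

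$$
f(K(s,\sigma))=\hat f(s,\sigma):=\sum_{k,n}c_{kn}\,\sigma^k{\rm e}^{{\rm i}n\omega s},
$$

which is valid for small $\sigma$. Let $A_{kn}(p,\tau)$ be the $(k,n)$ term of (1), so that $|A_{kn}|=|c_{kn}|\,|{\rm e}^{\nu\tau}\phi(p)|^k$. For $p\notin\Gamma\cup\{0\}$, define

$$
\frac1{R_f}=\limsup_{k\to\infty}\Big(\sup_n|c_{kn}|\Big)^{1/k},\qquad\tau_f^\varepsilon(p)=\frac1{|\nu|}\ln\frac{|\phi(p)|}{R_f}. \tag{7}
$$

Neither $A_{kn}$ nor $\tau_f^\varepsilon$ depends on the normalization of $\phi$. The following form of the Cauchy–Hadamard theorem, proved in Appendix D, justifies calling $\tau_f^\varepsilon$ the *waiting time*.

**Lemma 4.** *We have $R_f>0$. The series $\hat f$ converges absolutely to an analytic function for real $s$ and $|\sigma|<R_f$, and $f=\hat f(\theta,\phi)$ on $\{|\phi|<R_f\}$. Thus, for $\tau\ge0$:*

- *if $\tau>\tau_f^\varepsilon(p)$, the KMD converges absolutely to $f(\boldsymbol S_\tau p)$;*
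- *if $\tau<\tau_f^\varepsilon(p)$, its terms are unbounded, so it diverges under every enumeration of the eigenvalues.*

### 4.2 Singular limit of the waiting time

From now on, $f$ is independent of $\varepsilon$. In view of Theorem 1, it remains to estimate $R_f$.

By Lemmas 1(iii) and 2(i), every $K(s,\cdot)$ is holomorphic on $|\sigma|\le\rho:=\varepsilon^{m+1}$. Its values lie in a fixed complex neighborhood of $\Gamma^0$ to which $f$ extends holomorphically.

The generator $L=\varepsilon^{-1}F\partial_x-x\partial_y$ multiplies $c_{kn}$ by $k\nu+{\rm i}n\omega$. Applying Cauchy's inequality to $L^2f=\mathcal O(\varepsilon^{-2})$ gives

$$
|c_{kn}|\le\frac{C\varepsilon^{-2}\rho^{-k}}{1+n^2}\quad(k\ge1),\qquad\text{and hence}\qquad\varepsilon\ln R_f\ge-C\ell. \tag{8}
$$

An upper bound must rule out cancellations specific to $f$. It comes from trajectories that arrive from $x=+\infty$ in finite time, along which $\phi$ stays bounded. If $R_f$ were too large, $f$ would continue analytically through infinity, with an $\varepsilon$-dependent symmetry there. Appendix E shows that no nonconstant $f$ has this symmetry for a sequence $\varepsilon\to0$.

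**Lemma 5.** *Let $f\in\mathcal F$ be nonconstant and independent of $\varepsilon$. For all sufficiently small $\varepsilon$, we have $\varepsilon\ln R_f\le C\varepsilon^{2/3}$. If $f$ extends to an entire function on $\mathbb C^2$, then $\varepsilon\ln R_f\le C\ell$.*

We can now answer the question of the title.

**Theorem 2.** *Let $f\in\mathcal F$ be nonconstant and independent of $\varepsilon$. As $\varepsilon\to0$, uniformly on compact subsets of $\Omega$,*

$$
\tau_f^\varepsilon(p)=\tau_0(p)+\mathcal O(\varepsilon^{2/3}).
$$

*If $f$ is also entire, for example a polynomial, then*

$$
\tau_f^\varepsilon(p)=\tau_0(p)+\alpha\varepsilon^{2/3}\tau_1(p)+\mathcal O(\ell).
$$

*In either case, the set of points in any bounded region at which the KMD converges at $\tau=0$ has area tending to zero.*

*Proof.* By (7),

$$
\tau^\varepsilon_f=\frac{\ln|\phi|}{|\nu|}-\frac{\varepsilon\ln R_f}{\mu_\varepsilon}.
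$$

The two formulas follow from Theorem 1, (8) and Lemma 5. On a compact subset of $\Omega$, the function $\tau_0$ has a positive minimum. For small $\varepsilon$, Lemma 4 then gives divergence at $\tau=0$ throughout that subset. The last assertion follows because $\Omega$ has full measure. ∎

In the strip $|y|<2/3$, the largest value of $\tau_0$ is about $0.148$, attained at $\xi=\sqrt{1+\mu}$. This is about 18% of the duration $T^0/2$ of a slow passage.

### 4.3 Size of the terms

The delay is already visible in the first decaying row. In the strip, it can be removed by regrouping the terms.

**Theorem 3.** *Fix $p=(x,y)\in\Omega$ and an observable $f\in\mathcal F$ independent of $\varepsilon$.*

(i) *If $f$ is one of the two state variables, then for each fixed $\tau\ge0$,*

$$
\lim_{\varepsilon\to0}\varepsilon\ln\max_n|A_{1n}(p,\tau)|=\mu\,(\tau_0(p)-\tau).
$$

(ii) *For each fixed $\tau>\tau_0(p)$,*

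$$
\limsup_{\varepsilon\to0}\varepsilon\ln\sum_{k\ge1}\sum_n|A_{kn}(p,\tau)|\le\mu\,(\tau_0(p)-\tau)<0 .
$$

(iii) *If $|y|<2/3$ and $\varepsilon$ is small, the iterated series $\sum_k\big(\sum_nA_{kn}(p,\tau)\big)$ converges to $f(\boldsymbol S_\tau p)$ for all $\tau\ge C\ell$.*

*Proof.* Theorem 1 gives $\varepsilon\ln|{\rm e}^{\nu\tau}\phi(p)|\to\mu(\tau_0(p)-\tau)$. Part (ii) follows by summing (8).

For (i), it suffices to show that $\max_n|c_{1n}|\approx1$. The upper bound is (8). For $f=y$, the normalization (6) gives $\sum_nc_{1n}=1$. By (8), the indices $|n|>\varepsilon^{-C}$ contribute less than $1/2$ when $C$ is large. Hence $\max_n|c_{1n}|\succeq1$. Since $Ly=-x$, the modes $c_{1n}$ of $x$ are those of $y$ multiplied by $-(\nu+{\rm i}n\omega)$, which proves the lower bound for $x$.

For (iii), by symmetry take $p\in\Omega_+$. By Lemma 3 and the proof of Theorem 1, the trajectory reaches a point as in Lemma 2(ii) in time $\mathcal O(\ell)$. The iterated series is the Taylor series of $f\circ K(\theta(p)+\tau,\cdot)$ evaluated at ${\rm e}^{\nu\tau}\phi(p)$. From that time on, it converges to the stated value by Lemma 2(iii). ∎

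### 4.4 Discussion

**Origin of the delay.** Every term of the row $k=1$ decays at the mean rate $\mu_\varepsilon/\varepsilon$. The actual contraction rate is $(x^2-1)/\varepsilon$, which exceeds the mean just after a jump and falls below it near the fold. The accumulated excess is $v/\varepsilon$. A displacement of order one at phase $s$ is thus represented by terms of size ${\rm e}^{v(s)/\varepsilon}$ that cancel, and these take the time $v(s)/\mu_\varepsilon$ to decay. This linear mechanism is familiar from the ill-conditioned eigenvalues of first-order semiclassical operators on the circle [15].

By Theorem 3, for the state variables, $\tau_0(p)$ is exactly the threshold after which the terms absent from the limiting spectrum of Ref. [4] become individually negligible. Lemma 5 also shows that, for small $\varepsilon$, a fixed nonconstant analytic observable has $R_f<\infty$. It therefore lies outside the spaces of observables entire in $\phi$ mentioned in the introduction.

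**Shape of the fast eigenfunction.** Theorem 1 accounts for the rapid growth in $y$ observed in Ref. [4]. For $y>2/3$, the exponent is $|\nu|$ times the travel time to the drop point, and the local contraction rate plays no role. The one-sided slopes of $\mu\tau_0$ at $y=2/3$ in $\Omega_+$ are $(\mu-3)/2$ and $\mu/2$. The limit thus has a corner along $\{y=2/3,\ x>-1\}$, where the limiting slow eigenfunction is smooth.

The eigenvalue equation $F\partial_x\phi-\varepsilon x\partial_y\phi=-\mu_\varepsilon\phi$ and Theorem 1 give, in the sense of distributions on $\Omega$,

$$
\varepsilon\,\partial_y\ln|\phi|\to\mu\,\partial_y\tau_0,\qquad F\,\partial_x\ln|\phi|\to\mu\,(x\,\partial_y\tau_0-1).
$$

These are the two different scales of the derivatives seen in Ref. [4]. For an eigenfunction of the fast subsystem, the second expression would be independent of $x$. The limiting logarithmic derivative of $\phi$ along a fast fiber is therefore not that of such an eigenfunction wherever $\partial_y\tau_0\ne0$.

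Finally, Lemma 2(ii) gives $|\partial_x\phi(\Gamma(s))|\approx{\rm e}^{v(s)/\varepsilon}$ when $x(s)\ge1$. This supplies an exponential rate for the concentration found in Ref. [5]. The limiting maximum lies at phase $2\pi a/T^0\simeq1.656$ after the jump, compared with the numerical value $1.6567$ reported there.

## 5. Conclusion

For the SP van der Pol oscillator, the function $\tau_0$ is both the logarithmic singular limit of the fast Koopman eigenfunction and the limiting waiting time of the KMD. The latter holds on $\Omega$ for all nonconstant analytic observables independent of $\varepsilon$. Strong attraction to a limit cycle thus coexists with divergence of the KMD on almost all of any bounded region at time zero.

We have not treated the layers around the complement of $\Omega$, which contain the repelling slow manifold. It also remains open whether the $\varepsilon^{2/3}$ coefficient in Theorem 2 is the same for all analytic observables.

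## Appendix A. Proof of Lemma 1

(i) While $0\le x\le\sqrt3$ we have $F\ge y$. Since $y_\varepsilon\to2/3$, the value $\sqrt3$ is reached at a time $s_0=\mathcal O(\varepsilon)$. At a zero of $F$ in $(0,T/2)$ we have $\dot F=-x<0$. Hence $F$ changes sign exactly once, from positive to negative.

(ii) We first prove

$$
\int_0^{T/2}|x-\gamma(y)|\,{\rm d}s=\mathcal O(\ell). \tag{9}
$$

On each monotone part, ${\rm d}s=\varepsilon|{\rm d}x|/|F|$. The interval $[0,s_0]$ contributes $\mathcal O(\varepsilon)$. On the rest of the increasing part, $\sqrt3\le x\le\gamma$ and $F\ge2(\gamma-x)$, so the contribution is again $\mathcal O(\varepsilon)$.

On the decreasing part, we claim that

$$
|x-\gamma|\le|x-1|,\qquad|F|\ge\tfrac23|x-1|\,|x-\gamma| .
$$

The orbit can cross $x=1$ leftwards only when $y\le-2/3$. So if $y>-2/3$, then $x>\gamma>1$ and

$$
\frac{|F|}{x-\gamma}=\frac{x^2+x\gamma+\gamma^2}3-1\ge\frac{(x-1)(x+2)}3 .
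$$

If $y\le-2/3$, then $\gamma=1$ and $|F|\ge P(x)+2/3=(x-1)^2(x+2)/3$. This proves the claim. The portion with $|x-1|\ge\varepsilon$ therefore contributes at most $\frac32\varepsilon\int|{\rm d}x|/|x-1|=\mathcal O(\ell)$. The remaining portion contributes at most $\varepsilon T$. This proves (9), and the argument also shows $\delta>0$.

Let $g(x)=1$ or $g(x)=x^2-1$. Since ${\rm d}y=-x\,{\rm d}s$ and $|g(x)-xg(\gamma)/\gamma|\le C|x-\gamma|$, estimate (9) gives

$$
\int_0^sg(x(r))\,{\rm d}r=\int_{y(s)}^{y_\varepsilon}\frac{g(\gamma(\eta))}{\gamma(\eta)}\,{\rm d}\eta+\mathcal O(\ell). \tag{10}
$$

The interval $[2/3,y_\varepsilon]$ contributes $g(2)\delta/2+\mathcal O(\delta^2)$, and $[-y_\varepsilon,-2/3]$ contributes $g(1)\delta$. Taking $s=T/2$, we obtain

$$
T=T^0+3\delta+\mathcal O(\delta^2+\ell),\qquad I(T)=\mu T^0+3\delta+\mathcal O(\delta^2+\ell).
$$

Since $\delta\to0$, comparison with (3) gives $\delta=\alpha\varepsilon^{2/3}+\mathcal O(\ell)$. In particular $\delta^2=\mathcal O(\ell)$. The remaining formulas follow by expanding $T/I(T)$ and using (10).

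(iii) Because $\gamma\ge1$, we have $\max(1-x^2,0)\le2|x-\gamma|$ on $[0,T/2]$. Together with (9), symmetry and $I(T)>0$, this proves the bound on $I$.

Next, $v=\mathcal O(\varepsilon)$ on $[0,s_0]$. We have $\dot v=x^2-1-\mu_\varepsilon$ and $1+\mu_\varepsilon<3$. By (i), on $[s_0,T/2]$ the function $v$ first increases and then decreases to $v(T/2)=0$. Hence $v\ge-C\varepsilon$. ∎

## Appendix B. Proof of Lemma 2

We use the Lyapunov–Perron method and track the dependence on $\varepsilon$.

**Linear estimates.** Let $X(s)=\dot\Gamma(s)$, let $J(s)$ be the Jacobian of the vector field at $\Gamma(s)$, and put $E(s)={\rm e}^{-I(s)/\varepsilon}$. The cycle is bounded and stays away from the origin, so $|X|\approx1$ and $\|J\|\preceq1$. Lemma 1(iii) and $E(s+T)={\rm e}^{\nu T}E(s)$ give

$$
E(r)\preceq E(s)\quad(r\ge s),\qquad\int_s^\infty E(r)\,{\rm d}r\preceq E(s). \tag{11}
$$

Let $w$ be the Floquet solution of $\dot w=Jw$ with $w(s+T)={\rm e}^{\nu T}w(s)$, normalized so that $w(0)$ has second component $1$. Liouville's formula gives

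$$
\det(X,w)=\frac{y_\varepsilon}\varepsilon E. \tag{12}
$$

Write $w=\beta_1X+\beta_2X^\perp$. By (12), $|\beta_2|\preceq E$. Using $\dot X=JX$ and taking the inner product of $\dot w=Jw$ with $X$, we find $|\dot\beta_1|\le2\|J\||\beta_2|$. Since $\beta_1\to0$ at $+\infty$, (11) gives $|w|\preceq E$.

Consequently, the propagator $\Phi(\tau,r)=[X(\tau),w(\tau)]\,[X(r),w(r)]^{-1}$ satisfies

$$
\|\Phi(\tau,r)\|\preceq1+\frac{E(\tau)}{E(r)}\preceq\frac{E(\tau)}{E(r)}\qquad(r\ge\tau).
$$

**Nonlinear estimates.** A complex solution $\Gamma+z$ of (2) satisfies $\dot z=Jz+N(\tau,z)$. Here $N$ is polynomial in $z$, $N(\tau,0)=0$, and

$$
|N(\tau,z)-N(\tau,z')|\preceq\max(|z|,|z'|)\,|z-z'|\qquad(|z|,|z'|\le1).
$$

Let $M=\varepsilon^{-C_0}$ dominate all the implied factors above, and put $m=4C_0+1$.

Fix a base time $s_*$ and $\zeta\in\mathbb C$ with $|\zeta|E(s_*)<\varepsilon^m$. Consider the equation

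$$
z(\tau)=\zeta w(\tau)-\int_\tau^\infty\Phi(\tau,r)N(r,z(r))\,{\rm d}r,\qquad\tau\ge s_*,
$$

in the ball $\sup_{\tau\ge s_*}|z(\tau)|/E(\tau)\le2M|\zeta|$. In this ball, $|z|\le2M^2|\zeta|E(s_*)\le2\varepsilon$. The right-hand side has Lipschitz constant at most

$$
2M^3|\zeta|\int_{s_*}^\infty E\le2M^4|\zeta|E(s_*)\le2\varepsilon .
$$

It is therefore a contraction of the ball into itself.

The fixed point yields a solution $Z(\tau,\zeta)=\Gamma(\tau)+z(\tau)$ of (2). It is holomorphic in $\zeta$, as a uniform limit of holomorphic iterates, and it is real for real $\zeta$. For fixed $\varepsilon$, we have $z=\zeta w+\mathcal O(E^2)$ as $\tau\to\infty$.

For real $\zeta$, both $\theta(Z)-\tau$ and ${\rm e}^{-\nu\tau}\phi(Z)$ are constant in $\tau$. Evaluate them at $\tau=jT$, let $j\to\infty$, and use (6). This gives

$$
\theta(Z(\tau,\zeta))=\tau,\qquad\phi(Z(\tau,\zeta))=\zeta{\rm e}^{\nu\tau}.
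$$

Hence, for every $\tau\ge s_*$, the formula

$$
K(\tau,\sigma)=Z(\tau,\sigma{\rm e}^{-\nu\tau}) \tag{13}
$$

extends $K(\tau,\cdot)$ holomorphically. Since ${\rm e}^{\nu s}/E(s)={\rm e}^{v(s)/\varepsilon}$, taking $\tau=s_*=s$ proves (i).

**Inversion.** Take $s_*=s-\varepsilon$, so that $E(s_*)\le CE(s)$. Define

$$
\Psi(h,\eta)=Z\big(s+h,\ \eta/E(s)\big),\qquad|h|<\varepsilon,\quad|\eta|<2\varepsilon^{m+1}.
$$

We have $D\Psi(0)=[X(s),w(s)/E(s)]$, so $\|D\Psi(0)^{-1}\|\preceq1$ by (12). Cauchy's estimates in $\eta$ and the differential equation in $h$ give $\|D^2\Psi\|\preceq1$ for $|\eta|\le\varepsilon^{m+1}$.

By the inverse function theorem, if $m'$ is large and $|d|\le\varepsilon^{m'}$, then $q=\Psi(h,\eta)$ for real $(h,\eta)$ in this domain, with

$$
(h,\eta)=D\Psi(0)^{-1}(d,0)+\mathcal O(\varepsilon^{-C}d^2).
$$

Here $C$ does not depend on $m'$. By (12),

$$
\eta=\frac{\varepsilon\,x(s)}{y_\varepsilon}\,d+\mathcal O(\varepsilon^{-C}d^2).
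$$

Thus $|\eta|\approx|d|$ for large $m'$. Now $\theta(q)=s+h$ and $\phi(q)=\eta\,{\rm e}^{\nu h}{\rm e}^{v(s)/\varepsilon}$, with $\nu h=\mathcal O(1)$. This proves (ii). The forward trajectory of $q$ is $Z(s+h+\tau,\eta/E(s))$, so (13) proves (iii). ∎

## Appendix C. Proof of Lemma 3

As long as their heights exceed $-2/3$, the trajectories of $q$ and $\Gamma(s)$ remain in $1\le x\le1/c$. Both are then graphs over $y$ and solve

$$
\varepsilon\frac{{\rm d}x}{{\rm d}y}=\frac{x^2}3-1-\frac yx .
$$

The $x$-derivative of the right-hand side is $2x/3+y/x^2$. It lies in $[c/2,C]$ for $-2/3+c/2\le y\le1$.

Fix $N>0$. When $y$ has decreased by $N\ell$, the horizontal gap $d$ between the two graphs therefore satisfies

$$
c\,\varepsilon^{CN}\le|d|\le c^{-1}\varepsilon^{cN/2}.
$$

Choose $N$ so that the upper bound is below $\varepsilon^{m'}$. Both trajectories take time $\mathcal O(\ell)$ to descend this far, during which $\phi$ changes by a factor $\approx1$. Lemma 2(ii) now applies at a phase $s'=s+\mathcal O(\ell)$, with $|d|\approx1$. Since $v(s')=v(s)+\mathcal O(\ell)$, the lemma follows. ∎

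## Appendix D. Proof of Lemma 4

Here $\varepsilon$ is fixed, and constants may depend on it. Analyticity of $f\circ K$ near $\sigma=0$ gives $|c_{kn}|\le Cr_0^{-k}{\rm e}^{-\beta|n|}$ for some $r_0,\beta>0$. Thus $R_f>0$.

For any $r<R_f$, we also have $|c_{kn}|\le Cr^{-k}$. A weighted geometric mean of the two bounds gives

$$
|c_{kn}|\le C\,(r^{1-\lambda}r_0^\lambda)^{-k}\,{\rm e}^{-\lambda\beta|n|},\qquad0<\lambda<1 .
$$

Taking $r$ close to $R_f$ and $\lambda$ small shows that $\hat f$ converges normally in a complex neighborhood of each point with $s$ real and $|\sigma|<R_f$.

The open set $\{|\phi|<R_f\}$ is forward invariant, and each of its points flows toward $\Gamma$. It is therefore connected. The identity $f=\hat f(\theta,\phi)$ holds near $\Gamma$, and so it holds on the whole set.

Finally, if $|\sigma|>R_f$, the numbers $|c_{kn}||\sigma|^k$ are unbounded by (7). Taking $\sigma={\rm e}^{\nu\tau}\phi(p)$ gives the two alternatives. ∎

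## Appendix E. Proof of Lemma 5

**Step 1: trajectories from infinity.** We use the fast time $t$ and the coordinate $u=1/x$. Along trajectories,

$$
\frac{{\rm d}y}{{\rm d}u}=-\frac{3\varepsilon}Q,\qquad\frac{{\rm d}t}{{\rm d}u}=\frac{3u}Q,\qquad Q=1-3u^2-3yu^3. \tag{14}
$$

These equations are holomorphic across $u=0$ and $\varepsilon=0$. Let $p_\pm(t,Y,\varepsilon)=(x_\pm,y_\pm)$ be the two solutions with $x_\pm\to\pm\infty$ and $y_\pm\to Y$ as $t\downarrow0$.

Near $u=0$, the quantities $Y$ and $t$ are holomorphic functions of $(u,y,\varepsilon)$, with

$$
Y=y+\mathcal O(u),\qquad t=\tfrac32u^2(1+\mathcal O(u)).
$$

Thus $(\sqrt t,Y)$ are local holomorphic coordinates. Changing the sign of $\sqrt t$ defines an involution $\iota_\varepsilon$, jointly holomorphic in $(u,y,\varepsilon)$. It fixes $u=0$ pointwise and exchanges $p_+$ and $p_-$.

For fixed $\varepsilon>0$, the eigenfunction equations give analytic functions $\Theta,\Sigma$ such that

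$$
\theta(p_+)=\Theta(Y)+\varepsilon t,\qquad\phi(p_+)=\Sigma(Y)\,{\rm e}^{\varepsilon\nu t}. \tag{15}
$$

Let $2/3\le Y\le y_1$. For $0\le u\le1/3$ and $|y|\le1$ we have $Q\ge5/9$. Hence $p_+$ reaches $x=3$ at $t=\mathcal O(1)$, at a height $y'\in(Y-C\varepsilon,Y)$.

The point $\Gamma(s)$ of height $y'$, with $s\in[0,T/2]$, satisfies $1\le x(s)\le5/2$ and $s\le s_1+y_1-y'$. Lemma 3 and $v(s)\le Cs$ give

$$
\varepsilon\ln|\Sigma(Y)|\le C\,(y_1-Y+\ell).
$$

It now suffices to prove that $R_f\le|\Sigma(y_1)|$ for entire $f$, and that $R_f\le|\Sigma(2/3)|$ for general $f$ and small $\varepsilon$.

Suppose that $|\Sigma(Y_0)|<R_f$ for some $Y_0$. By Lemma 4 and (15), the function $g(u,y)=f(1/u,y)$ satisfies

$$
g=\hat f\big(\Theta(Y)+\varepsilon t,\ \Sigma(Y){\rm e}^{\varepsilon\nu t}\big) \tag{16}
$$

for $u>0$ near $(u,y)=(0,Y_0)$. Thus $g$ continues holomorphically to a full neighborhood of $(0,Y_0)$, where it is a holomorphic function of $(t,Y)$. In particular, $g\circ\iota_\varepsilon=g$. Below, $g$ denotes this continuation, which need not agree with $f$ for $u<0$.

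**Step 2: entire observables.** Write $f=\sum_{j\ge0}f_j(y)x^j$, and suppose that $|\Sigma(y_1)|<R_f$. Then $\sum_jf_j(y)u^{-j}$ has a removable singularity at $u=0$ for $y$ near $y_1$. Hence $f=f_0(y)$.

By (16) and (14), the $u$-derivative of $g$ along each trajectory vanishes at $u=0$. By (14), this derivative also equals $-3\varepsilon f_0'(Y)$. So $f$ is constant, a contradiction.

**Step 3: general observables.** Suppose that $|\Sigma(2/3)|<R_f$ along a sequence $\varepsilon_j\to0$. The germ $g$ at $(0,2/3)$ is determined by $f$, so it is independent of $j$.

The function $g\circ\iota_\varepsilon-g$ is holomorphic on a fixed polydisc about $(u,y,\varepsilon)=(0,2/3,0)$. It vanishes on the slices $\varepsilon=\varepsilon_j$ for large $j$, and therefore vanishes identically. Thus

$$
g(p_+(t,Y,\varepsilon))=g(p_-(t,Y,\varepsilon)) \tag{17}
$$

whenever $t>0$, $|Y-2/3|$ and $|\varepsilon|$ are small.

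Let $H=\{t>0,\ |Y|<2/3\}$. At $\varepsilon=0$, the map $p_+$ is an analytic diffeomorphism from $H$ onto $\{x>\gamma(y),\ |y|<2/3\}$. It is determined by

$$
y_+=Y,\qquad t=\int_{x_+}^\infty\frac{{\rm d}z}{P(z)-Y}. \tag{18}
$$

By symmetry, $p_-(t,Y,\varepsilon)=-p_+(t,-Y,\varepsilon)$. We can therefore define analytic vector fields on $H$ by

$$
V_\pm=\big(D_{(t,Y)}p_\pm\big)^{-1}\partial_\varepsilon p_\pm\Big|_{\varepsilon=0}.
$$

Put $h(t,Y)=f(p_+(t,Y,0))$. At $\varepsilon=0$, both sides of (17) equal $h$. Differentiating (17) in $\varepsilon$ gives

$$
(V_+-V_-)\cdot\nabla h=0
$$

on an open subset of $H$. By analyticity, this holds on all of $H$.

The symmetry gives $V_-(t,Y)={\rm diag}(1,-1)\,V_+(t,-Y)$. The second component of $V_+$ is $\partial_\varepsilon y_+=-\int_0^tx_+\,{\rm d}t'$, which is nonzero. On $Y=0$, the field $V_+-V_-$ is therefore a nonzero multiple of $\partial_Y$.

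Let $V$ be the push-forward of $V_+-V_-$ by $p_+(\cdot,\cdot,0)$. Then $V\cdot\nabla f=0$. By (18), on the ray $y=0$, $x>\sqrt3$, the field $V$ is a nonzero multiple of $(\kappa(x),1)$, where

$$
\kappa(x)=P(x)\int_x^\infty\frac{{\rm d}z}{P(z)^2}.
$$

Since $f$ is nonconstant, on the half-plane $x>0$ we can write $\nabla f=y^j(G_1,G_2)$ for some $j\ge0$, with $G_1,G_2$ analytic and not both identically zero on $y=0$. Dividing $V\cdot\nabla f=0$ by $y^j$ gives

$$
\kappa(x)\,G_1(x,0)+G_2(x,0)=0,\qquad x>\sqrt3 .
$$

Here $G_1(\cdot,0)\not\equiv0$, since otherwise $G_2(\cdot,0)\equiv0$ as well. Hence $\kappa$, and with it $\kappa/P$, extends meromorphically across $x=\sqrt3$.

However, $(\kappa/P)'=-P^{-2}$ has residue

$$
\frac{P''(\sqrt3)}{P'(\sqrt3)^3}=\frac{\sqrt3}4\ne0
$$

at that point. The derivative of a meromorphic function has zero residue, so this is a contradiction. ∎
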